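# The Price of Classical Persuasion Strategies in Sequential Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential trials of Su, Subramanian and Schoenebeck, a sender designs some of the experiments in a binary tree and the others are determined exogenously. They showed by example that the optimal strategy can beat classical strategies, in which a designed experiment pools the states on one outcome and reveals the state on the other. We find how large this advantage can be, as a ratio of sender utilities, for binary states and actions. Suppose the receiver approves at posterior $1/2$. Then the worst-case ratio in their two-phase model is $4-2\sqrt2\approx1.172$. More phases do not increase it if each phase is wholly designed or wholly determined. With determined experiments at arbitrary nodes, the worst-case ratio over $N$-phase trials is
$$1+\Big(\tfrac{2}{\sqrt{1+e^{-2}}}-1\Big)^2-\Theta\Big(\tfrac1{\log^2N}\Big),$$
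which tends to about $1.769$. We obtain both constants for every approval threshold. Their suprema over thresholds are $2$ and $e+1$.

## 1 Introduction

Bayesian persuasion with two states and two actions has a simple solution [6]. The sender runs a test that the good state always passes and the bad state sometimes passes, so that a failure is conclusive bad news. Su, Subramanian and Schoenebeck [9] place this sender in a multi-phase trial where some experiments are outside her control. They call a strategy of the classical shape a binary-state Bayesian persuasion (BBP) strategy, and they exhibit a two-phase trial in which such strategies are suboptimal.

Our question is how much the optimal strategy can ever gain over them. The following example shows where the gain comes from.

**Example 1 (A pilot study followed by a regulator's test).** A drug is effective with probability $1/2$, and it is approved if the posterior is at least $1/2$. The sponsor designs a pilot study, whose outcome sends the drug to test A or test B. Test A passes all effective drugs and one third of ineffective ones. Test B passes two thirds of effective drugs and no ineffective ones.

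Suppose one pilot outcome reveals the state. Then ineffective drugs can be approved through only one test, and either test admits a mass of at most $1/6$ of them. The approval probability is at most $2/3$. Now let the pilot send $1/4$ of effective drugs and $3/4$ of ineffective drugs to A. Every result except failing A leads to approval, which has probability $3/4$.

In a long trial, a loss of this kind could occur at every designed experiment. We show that it does not accumulate when the sender designs whole phases. When designed and determined experiments share a phase, a second and larger loss appears, because the sender does not know which of her experiments will be her last.

The closest earlier work is the comparison in [9, Section 3.5], which gives a numerical example but no worst-case bound. Ni, Shen and Tang [8] study a sender who repeatedly chooses from a restricted set of experiments. Persuasion of a receiver with other sources of information is studied in [1,7], and Feng, Ho and Tang [4] prove approximation guarantees for censorship against a quantal-response receiver. These models do not give the ratio studied here. The only earlier general bound we know is the immediate one from full disclosure. It equals the reciprocal of the approval threshold, so it is $2$ in [9] and is unbounded as the threshold falls.

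Several ingredients of our proofs are classical. We record strategies in sequence form [10]. The $1/t$ tail in our upper bound is the one in Ville's maximal inequality [11]. Martingales that either climb or collapse, which we use in the lower bound, are familiar extremal examples for maximal and prophet inequalities [3,5]. A correction of order $1/\log^2N$ caused by a cutoff also appears, in another setting, in [2]. We do not rely on any result of these papers.

**Contributions:** All results concern two states, two actions, and a sender who maximizes the probability of approval.

1. We determine the worst-case ratio between optimal and BBP utility in the two-phase model. The same bound holds at every depth if each phase is wholly designed or wholly determined (Theorem 1).
2. For arbitrary placements of determined experiments, we determine the limit of the worst-case ratio as the depth grows, and the order of convergence (Theorem 2). BBP strategies always achieve a $1/(e+1)$ fraction of the optimum, and no larger fraction holds for all trials and thresholds.
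3. We construct long trials in which the optimum is nearly the unconstrained value of [6]. In these trials, exceeding an explicit fraction of that value requires non-classical experiments in a linear number of phases (Corollary 1).

## 2 Problem Formulation

### 2.1 Model of multi-phase trials

The state is $\theta_1$ with probability $p\in(0,1)$ and $\theta_2$ otherwise. An *$N$-phase trial* is a binary tree of depth at most $N$. Each internal node is an experiment, specified by the probabilities of its first outcome under $\theta_1$ and $\theta_2$. At a *determined* node this pair is given. At a *designed* node the sender chooses the pair $(p_1,p_2)$. She commits to all her choices before the state is drawn. As in [9], short branches can be padded with uninformative determined experiments.

The receiver sees the whole path and approves when the posterior of $\theta_1$ is at least $1/(1+\kappa)$. Here $\kappa>0$, and the model of [9] is the case $\kappa=1$. The sender's utility is the probability of approval. Following [9], we call her utility divided by $p$ the *persuasion ratio*.

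The definition of BBP in [9] concerns a single designed experiment. We apply it at every designed node.

**Definition 1.** Under a given strategy, a designed node is *doubly mixed* if each of its children is reached with positive probability in both states. A strategy is *BBP* if it has no doubly mixed node. It is a *bad-news strategy* if $p_1\in\{0,1\}$ at every designed node.

Let $\mathrm{OPT}\ge \mathrm{BBP}\ge\mathrm{BN}$ be the suprema of the sender's utility over all strategies, BBP strategies and bad-news strategies. Our guarantees use only bad-news strategies. Our examples apply to all BBP strategies, which may reveal either state. Ratios are taken over instances with $\mathrm{OPT}>0$.

The answers are values of one function. For $z\in(0,1]$, put
$$s(z)=\frac{\sqrt{1+\kappa z}-1}{\kappa},\qquad \Gamma(z)=\frac{(1+\kappa)\,(1+\kappa s(z)^2)}{1+\kappa z}.\tag{1}$$
Thus $s=s(z)$ lies in $(0,1/2)$ and satisfies $(1+\kappa s)^2=1+\kappa z$. The derivative of $\ln\Gamma$ with respect to $s$ is
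$$\frac{2\kappa(s-1)}{(1+\kappa s^2)(1+\kappa s)}<0.$$
Hence $\Gamma$ is smooth, $\Gamma'<0$, and $\Gamma(z)\ge\Gamma(1)>1$. Throughout, constants in asymptotic notation depend only on $\kappa$.

### 2.2 Loads and capacities

For a node $v$, let $P_i(v)$ be the product of the $\theta_i$-probabilities of the determined outcomes leading to $v$. Let $x_v$ and $y_v$ be the corresponding products for the designed outcomes, under $\theta_1$ and $\theta_2$ respectively. At a designed node, $x_v$ and $y_v$ are split between the children. At a determined node, they are copied to the children. Nodes with $P_1(v)=0$ yield no utility, and we ignore them.

**Definition 2.** The *load* at a node $v$ with $x_v>0$ and the *capacity* of a leaf $\ell$ are
$$\rho_v=\frac{y_v}{x_v},\qquad \tau_\ell=\frac{\kappa\,p\,P_1(\ell)}{(1-p)P_2(\ell)}\in(0,\infty].$$

The posterior odds of $\theta_2$ at $\ell$ are $\kappa\rho_\ell/\tau_\ell$. So the receiver approves exactly when the load is at most the capacity, and the persuasion ratio equals
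$$\sum_{\ell:\,x_\ell>0}P_1(\ell)\,x_\ell\,u(\rho_\ell/\tau_\ell),\qquad\text{where } u(\zeta)=\begin{cases}1+\kappa\zeta,&0\le\zeta\le1,\\0,&\zeta>1.\end{cases}\tag{2}$$
We call $u(\rho_\ell/\tau_\ell)$ the *payoff*. Then (2) is the expected payoff given $\theta_1$.

Given $\theta_1$, the load is a nonnegative supermartingale that starts at $1$. Under a bad-news strategy it never increases: at each designed node the sender picks one child and may lower the load.

In examples we are free to specify capacities directly.

**Lemma 1.** *Take a tree with designed and determined nodes. Give the determined outcomes $\theta_1$-probabilities in $(0,1)$, and give the leaves arbitrary capacities.*

1. *For every sufficiently small prior, a trial with one more phase has persuasion ratio (2) under every strategy.*
2. *For every prior $p<1/(1+\kappa)$, a trial with two more phases has utility equal to a fixed positive multiple of (2).*

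*In both trials, a designed node is doubly mixed exactly when both children have $x,y>0$.*

*Proof.* Give each determined outcome the same probability in both states. Replace each leaf $\ell$ by the determined experiment $\big(1,\ \kappa p_0/((1-p_0)\tau_\ell)\big)$, which is valid for a small prior $p_0$. Its first outcome has capacity $\tau_\ell$, and its second has $P_1=0$. This proves part 1.

For part 2, add the determined root $\big(\eta p_0/p,\ \eta(1-p_0)/(1-p)\big)$. Its first outcome has probability $\eta$ and posterior $p_0$, and it leads to the trial of part 1. Its second outcome ends the trial and is rejected if $\eta$ is small.

The last claim holds because $P_1,P_2>0$ at every designed node. ∎

For upper bounds we may assume that the root is designed. Indeed, the topmost designed nodes all have load $1$, and their subtrees can be optimized separately. Leaves with no designed ancestor contribute the same amount under every strategy. Once the root is designed, full disclosure gives $\mathrm{BN}/p\ge1$.

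## 3 BBP Strategies in Two-phase and Aligned Trials

We begin with the two-phase model of [9], in which a designed experiment is followed by a determined experiment $E_A$ or $E_B$. The analysis covers a larger class.

**Definition 3.** A trial is *aligned* if all its leaves have the same depth and each phase is wholly designed or wholly determined.

**Theorem 1.** *In every aligned trial, $\mathrm{OPT}\le\Gamma(1)\,\mathrm{BN}$, where*
$$\Gamma(1)=\frac{2\sqrt{1+\kappa}}{1+\sqrt{1+\kappa}}.$$
*There are two-phase aligned trials, with priors tending to zero, for which $\mathrm{OPT}/\mathrm{BBP}\to\Gamma(1)$.*

The constant is $4-2\sqrt2$ for $\kappa=1$, and it increases to $2$ as $\kappa\to\infty$.

### 3.1 A worst-case pair of phase-II experiments

We tune Example 1. Let $s=s(1)$, let $p$ be small, and put $\varepsilon=\kappa ps/(1-p)$. Take $E_A=(1,\varepsilon)$ and $E_B=(1-s,0)$. Passing $E_A$ has capacity $1/s$. Passing $E_B$ has capacity $\infty$, and failing it has capacity $\varepsilon$.

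A branch that receives $(x,y)$ contributes at most $x+\kappa s$ to (2). It contributes exactly $x$ if $x=0$ or $y=0$. Under a BBP strategy, at least one branch is of the latter kind. Hence $\mathrm{BBP}/p\le1+\kappa s$.

Now send $(x,y)=(1-s,(1-s)\varepsilon)$ to B and the rest to A. As $p\to0$, the persuasion ratio tends to
$$(1-s)(1+\kappa s)+s(1+\kappa)=(1+\kappa s)(1+\kappa s^2),$$
where we used $1+\kappa=(1+\kappa s)^2$. Since $\Gamma(1)=1+\kappa s^2$, this gives the lower bound in Theorem 1.

### 3.2 Rounding to a bad-news strategy

To imitate an arbitrary strategy, we randomize over bad-news strategies and record the resulting distribution of loads at each node. The next lemma shows that it is enough to check that these distributions move downward.

**Lemma 2.** *Suppose the root is designed. Assign each node $v$ a finite measure $\nu_v$ on $[0,1]$ such that:*

1. *the measure at the root has mass $1$;*
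2. *each child of a determined node has the same measure as its parent;*
3. *if $v$ is designed with children $v',v''$, then $\nu_{v'}+\nu_{v''}$ has the same total mass as $\nu_v$, and at most as much mass on $(t,1]$ for each $t\in(0,1)$.*

*Then $\mathrm{BN}/p\ge\sum_\ell P_1(\ell)\int u(\rho/\tau_\ell)\,d\nu_\ell(\rho)$.*

*Proof.* Let $W_v(\rho)$ be the supremum of the expected payoff of bad-news strategies started at $v$ with load $\rho$. At a leaf, $W_\ell(\rho)=u(\rho/\tau_\ell)$. At a determined node, $W_v$ is the average of its children's functions under $\theta_1$. At a designed node,
$$W_v(\rho)=\sup_{0\le\rho'\le\rho}\max\{W_{v'}(\rho'),W_{v''}(\rho')\}.$$
This function is nondecreasing and dominates both children's functions. By condition 3,
$$\int W_v\,d\nu_v\ \ge\ \int W_v\,d(\nu_{v'}+\nu_{v''})\ \ge\ \int W_{v'}\,d\nu_{v'}+\int W_{v''}\,d\nu_{v''}.$$
Apply these relations down the tree, starting from $\mathrm{BN}/p=W_{\rm root}(1)\ge\int W_{\rm root}\,d\nu_{\rm root}$. ∎

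Both of our uses of Lemma 2 have the same form. Fix a strategy and a number $z\in(0,1]$. With $s=s(z)$, set
$$\alpha=\frac1{1+\kappa s^2},\qquad\beta=1-\alpha,\qquad M_v=\alpha x_v+\beta y_v.$$
The measure $\nu_v$ will have mass $M_v$. Note that $\alpha(1+\kappa z)/(1+\kappa)=1/\Gamma(z)$.

We need two elementary inequalities. For $r>0$, the AM–GM inequality gives
$$(\alpha+\beta r)(1+\kappa/r)\ge(\sqrt\alpha+\sqrt{\beta\kappa})^2=\alpha(1+\kappa z).\tag{3}$$
For $0<r\le\tau$ and $\rho\ge0$,
$$u(\rho/\tau)\ge\frac{u(r/\tau)\,u(\rho/r)}{1+\kappa}.\tag{4}$$
This is trivial if $\rho>r$. Otherwise it follows from the identity $(1+\kappa)(1+\kappa ab)-(1+\kappa a)(1+\kappa b)=\kappa(1-a)(1-b)$, with $a=r/\tau$ and $b=\rho/r$.

### 3.3 The guarantee in aligned trials

In an aligned trial the sender can keep her full load until the last designed phase.

*Proof of the upper bound in Theorem 1.* Assume the root is designed, fix any strategy, and take $z=1$. For nodes up to and including the last designed phase, let $\nu_v$ place mass $M_v$ at $1$. For later nodes, place it at $\min\{1,\rho_v\}$, or at $1$ if $x_v=0$. The conditions of Lemma 2 hold.

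Consider a leaf with $x_\ell>0$ and $r=\rho_\ell\le\tau_\ell$. We claim that
$$\int u(\rho/\tau_\ell)\,d\nu_\ell\ge \alpha\,x_\ell\,u(r/\tau_\ell).$$
For $r\le1$, this holds because $M_\ell\ge\alpha x_\ell$. For $r>1$, apply (4) with $\rho=1$, and then (3). Since $\alpha=1/\Gamma(1)$, summing over the leaves completes the proof. ∎

## 4 BBP Strategies in Multi-phase Trials

We now allow determined experiments at arbitrary nodes. Define
$$c=e^{-1-1/\kappa},\qquad\psi(t)=\kappa t\ln(1/t)-t.$$
The function $\psi$ is maximized at $c$. It satisfies $\psi(c)=\kappa c$ and $\psi''(t)=-\kappa/t$.

**Theorem 2.** *Every trial satisfies $\mathrm{OPT}\le\Gamma(c)\,\mathrm{BN}$. For fixed $\kappa$, as $N\to\infty$, the supremum of $\mathrm{OPT}/\mathrm{BBP}$ over $N$-phase trials and priors is*
$$\Gamma(c)-\Theta(1/\log^2N).$$
*The same estimate holds with $\mathrm{BN}$ in place of $\mathrm{BBP}$, and with the prior fixed at any $p<1/(1+\kappa)$.*

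For $\kappa=1$ we have $c=e^{-2}$ and $\Gamma(c)\approx1.769$. In general,
$$\Gamma(c)=\frac{1+\kappa}{1+\kappa c}\left(1+c\,\frac{\sqrt{1+\kappa c}-1}{\sqrt{1+\kappa c}+1}\right).$$
The first factor is less than $e$, because $e(1+\kappa c)=e+\kappa e^{-1/\kappa}\ge e+\kappa-1$. The second is less than $1+1/e$. Both bounds are approached as $\kappa\to\infty$, so $\sup_\kappa\Gamma(c)=e+1$.

Section 4.1 proves the upper bounds. Sections 4.2–4.4 construct the matching trials.

### 4.1 The guarantee for arbitrary placements

The sender can no longer wait for her last experiment, so her load must be suitable at all times. When the imitated strategy has load $r$, we let her load exceed $t$ with probability about $\min\{1,cr/t\}$. This expression is concave in $r$, which gives condition 3 of Lemma 2. A small tilt, based on the lowest load seen so far, gives the improvement for finite $N$.

**Lemma 3.** *For every $N$-phase trial and every $L\ge0$,*
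$$\mathrm{OPT}\le\Big[\Gamma\Big(c+\frac{c}{40(L+2)^2}\Big)+(1+\kappa)Ne^{-L}\Big]\,\mathrm{BN}.$$

*Proof.* Assume the root is designed, and fix any strategy. Put $\gamma=c/(4(L+2)^2)$ and $z=c+\gamma/10$. Define $\alpha,\beta,M_v$ as in Section 3.2. Let
$$f(w)=c+\gamma(1+L-\bar w),$$
where $\bar w$ is the point of $[-1,L]$ nearest to $w$. Then $f$ is nonincreasing, and
$$z\le f\le c+\gamma(L+2)\le 9c/8<1/2.$$

**The measures.** Let $\mu_v$ be the smallest load on the path from the root to $v$ inclusive, among nodes with $x>0$. If $y_v=0$, let $\nu_v$ place mass $M_v$ at $0$. Otherwise $\mu_v>0$, and we let $\nu_v$ be the measure of mass $M_v$ with
$$\nu_v((t,1])=\min\Big\{M_v,\ \frac{\alpha y_v}{t}\,f\big(\ln(t/\mu_v)\big)\Big\},\qquad0<t<1.$$
The right side is continuous and nonincreasing in $t$, so this defines a measure.

Conditions 1 and 2 of Lemma 2 are immediate. For condition 3, moving to a child can only decrease $\mu$, and hence can only decrease $f(\ln(t/\mu))$. Both $M$ and $y$ split additively, and a sum of minima is at most the minimum of the sums.

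**A single leaf.** Call a leaf *regular* if $x_\ell>0$ and $\rho_\ell\le e^L\mu_\ell$. We show that every regular leaf satisfies
$$\int u(\rho/\tau_\ell)\,d\nu_\ell\ \ge\ x_\ell\,u(\rho_\ell/\tau_\ell)/\Gamma(z).\tag{5}$$
Write $r=\rho_\ell$. If $r>\tau_\ell$, there is nothing to prove. If $r=0$, then (5) says $\alpha\ge1/\Gamma(z)$, which is true. In the remaining cases, (4) reduces (5) to
$$I:=\frac1{x_\ell}\int u(\rho/r)\,d\nu_\ell\ \ge\ \alpha(1+\kappa z).$$
Let $G(t)=\nu_\ell((t,1])/x_\ell$.

Suppose first that $r\ge1$. On $(0,1)$ we have $G\ge\min\{\alpha+\beta r,\alpha zr\}$. Therefore
$$I=\alpha+\beta r+\frac\kappa r\int_0^1G(t)\,dt\ \ge\ \min\{(\alpha+\beta r)(1+\kappa/r),\ \alpha(1+\kappa z)\},$$
and (3) gives the claim.

Suppose next that $0<r<1$. Put $w=\ln(r/\mu_\ell)\in[0,L]$ and $f_0=f(w)$. Then $G(r)=\alpha f_0$, and
$$I=\alpha+\beta r-(1+\kappa)G(r)+\kappa\int_0^1G(r\zeta)\,d\zeta.$$
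For all $\zeta\in(0,1]$ we have $G(r\zeta)\ge\alpha\min\{1,f_0/\zeta\}$. For $\zeta\in[1/2,1]$ we have exactly $G(r\zeta)=\alpha(f_0+\gamma\ln(1/\zeta))/\zeta$, because $w+\ln\zeta\ge-1$ and $f<1/2$. Integrating gives
$$I/\alpha\ge1+\psi(f_0)+\kappa\gamma(\ln2)^2/2.$$
Since $0\le f_0-c\le\gamma(L+2)$, Taylor's theorem yields
$$\psi(f_0)\ge\kappa c-\frac{\kappa\gamma^2(L+2)^2}{2c}=\kappa c-\frac{\kappa\gamma}8.$$
As $(\ln 2)^2/2-1/8>1/10$, we obtain $I\ge\alpha(1+\kappa z)$. This proves (5).

**Summation.** Given $\theta_1$, the load is a nonnegative supermartingale. By Markov's inequality, the final load exceeds $e^L$ times the load at any fixed depth with probability at most $e^{-L}$. So irregular leaves contribute at most $(1+\kappa)Ne^{-L}$ to (2).

By (5) and Lemma 2, regular leaves contribute at most $\Gamma(z)\,\mathrm{BN}/p$. The lemma follows because $\mathrm{BN}/p\ge1$. ∎

Letting $L\to\infty$ gives $\mathrm{OPT}\le\Gamma(c)\,\mathrm{BN}$. Taking $L=2\ln N$ and using $\Gamma'(c)<0$ gives $\mathrm{OPT}/\mathrm{BN}\le\Gamma(c)-\Omega(1/\log^2N)$.

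### 4.2 Ladders of capacities

For the lower bound, we confront the sender with a *ladder* of capacities $0<h_1<\dots<h_m$, visited in increasing order.

An unrestricted sender can match each capacity in turn by raising her load at every rung. She must then leave the ladder with some probability, since the load is a supermartingale. In the best case she visits $J$ rungs, where
$$\mathbb P(J\ge i)=h_1/h_i,\qquad 1\le i\le m.\tag{6}$$

A nonincreasing load cannot follow the ladder. If it first fits at rung $k$, it is rejected at the earlier rungs and fills at most a fraction $h_k/h_i$ of each later rung $i$. Over $j$ rungs, the sum of $u-1$ is therefore at most
$$B(j)=\max_{1\le k\le j}\Big[\kappa\sum_{i=k}^j\frac{h_k}{h_i}-(k-1)\Big].$$
Note that $0<B(j)\le\kappa j$.

For the uniform ladder $h_i=i$, the bracket is at most $j\psi(k/j)+\kappa+1$. Thus $B(j)\le\kappa cj+\kappa+1$, while $\mathbb EJ\ge\ln m$. The gain per rung is then at most $\kappa c+O(1/\log m)$, compared with $\kappa$ for the unrestricted sender. To obtain the right rate, we thin out the rungs near both ends.

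**Lemma 4.** *For every $L\ge2$ there is a ladder with $e^L\le m\le2e^{2L}$ for which the variable $J$ in (6) satisfies*
$$\mathbb EB(J)\le\big(\kappa c+O(L^{-2})\big)\,\mathbb EJ.$$

*Proof.* Define
$$D(w)=\big(\max\{0,\min\{w,2L-w\}\}\big)^2,\qquad n(h)=\int_0^hD(\ln t)\,dt.$$
Then $\sqrt D$ is $1$-Lipschitz, $\int D=2L^3/3$, and $e^LL^3/3\le n(e^{2L})\le2e^{2L}$. Let $m=\lfloor n(e^{2L})\rfloor$, and define $h_i\in(1,e^{2L}]$ by $n(h_i)=i$. The stated bounds on $m$ follow.

**From sums to integrals.** Let $R$ satisfy $\mathbb P(R\ge h)=1/h$ for $h\ge1$. Let $J'$ be the number of rungs that are at most $R$, and set $B(0)=0$. Conditional on $J'\ge1$, the variable $J'$ has law (6). So it suffices to prove the inequality for $J'$. Comparing the sum with an integral gives
$$\mathbb EJ'=\sum_i\frac1{h_i}\ge\int\frac{dn(h)}h-1=\frac{2L^3}3-1.\tag{7}$$
A similar comparison, with $\rho=h_k$, gives $B(J')\le1+\kappa+\Lambda(R)$, where
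$$\Lambda(R)=\sup_{0<\rho\le R}\Big[\kappa\rho\int_\rho^R\frac{dn(h)}h-n(\rho)\Big]\ \ge0.$$
Substitute $R=e^w$ and $\rho=e^{w-a}$. Then $\Lambda(e^w)=e^w\sup_{a\ge0}F_w(a)$, where
$$F_w(a)=\int_0^\infty D(w-t)\,g_a(t)\,dt,\qquad g_a(t)=\begin{cases}\kappa e^{-a},&t\le a,\\-e^{-t},&t>a.\end{cases}$$
The function $\Lambda$ is constant on $[e^{2L},\infty)$, and $\ln R$ has density $e^{-w}$. Hence
$$\mathbb E\Lambda(R)=\int_0^{2L}\sup_aF_w(a)\,dw+\sup_aF_{2L}(a).\tag{8}$$
The last term is at most $\sup_a\kappa e^{-a}a^3/3=O(1)$, because $D(2L-t)\le t^2$.

**One value of $a$ is nearly optimal everywhere.** Let $a^*=1+1/\kappa$, so that $e^{-a^*}=c$. Let $\Delta=\min\{1,|a-a^*|\}$.

We have $\int g_a=\psi(e^{-a})$, whose derivative in $a$ is $\kappa(a^*-a)e^{-a}$. Therefore
$$\int g_a-\int g_{a^*}\le-C_1\Delta^2,\qquad C_1=\frac{\kappa c}{2e}.$$
There is also a constant $C_2$ such that
$$\int_0^\infty(t+t^2)\,|g_a-g_{a^*}|\,dt\le C_2\Delta.$$
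To see this, suppose $|a-a^*|\le1$. The two kernels differ by at most $\kappa\Delta$ below $\min\{a,a^*\}$, differ by at most $1+\kappa$ between $a$ and $a^*$, and agree afterwards. For the other values of $a$, it is enough that $\int(t+t^2)|g_a|\le\kappa e^{-a}(a^2/2+a^3/3)+3$ is bounded.

The Lipschitz property gives $|D(w-t)-D(w)|\le2t\sqrt{D(w)}+t^2$. Combining these three estimates,
$$F_w(a)-F_w(a^*)\le-C_1D(w)\Delta^2+C_2\Delta\big(2\sqrt{D(w)}+1\big)\le\frac{C_2^2}{C_1}+C_2.\tag{9}$$

**Integration.** By Fubini's theorem, $\int_{\mathbb R}F_w(a^*)\,dw=\kappa c\int D$. The integrand vanishes for $w\le0$. For $w\ge2L$ it is at least $-e^{-w}n(e^{2L})\ge-2e^{2L-w}$. So
$$\int_0^{2L}F_w(a^*)\,dw\le\kappa c\cdot\frac{2L^3}3+2.$$
With (8) and (9), this gives $\mathbb EB(J')\le\kappa c\cdot2L^3/3+O(L)$. Comparing with (7) proves the lemma. ∎

### 4.3 Trials with a random audit

We next repeat the ladder and end the trial at a uniformly random step. Fix $L\ge2$, the ladder of Lemma 4, and an integer $T\ge m^3$. Choose $\lambda\ge\kappa c$ with $\lambda=\kappa c+O(L^{-2})$ and $\mathbb EB(J)\le\lambda\,\mathbb EJ$. Let $\varepsilon\in(0,1)$.

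**Definition 4.** The *audit trial* has $T$ steps. Each step is a designed experiment whose outcome sets a position $(b,i)$, read as round $b$ and rung $i$.

- At step 1, both outcomes lead to $(1,1)$.
- From $(b,i)$ with $i<m$, the first outcome leads to $(b,i+1)$ and the second to $(b+1,1)$.
- From $(b,m)$, both outcomes lead to $(b+1,1)$.

After step $t<T$, a determined node ends the trial with probability $1/(T-t+1)$. After step $T$ the trial ends.

Write $j_b$ for the number of steps in round $b$. Round $b$ is *live* if
$$\sum_{b'<b}B(j_{b'})\le(\lambda+L^{-2})T.$$
A leaf at position $(b,i)$ has capacity $\varepsilon^bh_i$ if round $b$ is live, and capacity $\infty$ otherwise.

Positions only label the nodes; different histories remain different nodes of the tree. The depth is at most $2T$. The liveness rule prevents the sender from profiting by choosing unusually favorable round lengths.

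**Lemma 5.** *There is $z\ge c$, with $z=c+O(L^{-2})$, such that the following hold for all sufficiently small $\varepsilon$.*

1. *From any initial load of at least $\varepsilon h_1$, some strategy has expected payoff at least $1+\kappa-O(L^{-2})$.*
2. *From any initial load, a strategy with at most $d$ doubly mixed nodes on each path has expected payoff at most $1+\kappa z+\kappa md/T$.*

*Proof.* All probabilities are conditional on $\theta_1$. Generate all $T$ designed outcomes first, and draw the ending step independently and uniformly. Let $\rho_t$ and $\tau_t$ be the load and capacity after step $t$, and let $\rho_0$ be the initial load. The expected payoff is
$$\frac1T\,\mathbb E\sum_{t=1}^Tu(\rho_t/\tau_t).$$

**Part 1.** We keep the load equal to $\varepsilon^bh_i$ at position $(b,i)$. At step 1, and after rung $m$, this only requires lowering the load. At rung $i<m$, use the experiment
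$$p_1=\frac{h_i-\varepsilon h_1}{h_{i+1}-\varepsilon h_1},\qquad p_2=p_1\frac{h_{i+1}}{h_i}.$$
The identity $p_1h_{i+1}+(1-p_1)\varepsilon h_1=h_i$ shows that this experiment is valid and that both children get the required loads. The payoff is $1+\kappa$ at every step of a live round.

As $\varepsilon\to0$, the law of the position sequence converges to the one generated by independent round lengths $J_1,J_2,\dots$ with law (6). There are finitely many position sequences, and liveness does not depend on $\varepsilon$. It therefore suffices to bound the probability of reaching a non-live round in this limit.

If a non-live round begins within $T$ steps, then some $k\le T$ satisfies
$$\sum_{b\le k}\big(B(J_b)-\lambda J_b\big)>T/L^2.$$
The summands are independent, have nonpositive mean, and have absolute value $O(m)$. By Kolmogorov's maximal inequality, the probability is $O(m^2L^4/T)$. Since $T\ge m^3$ and $m\ge e^L$, this is $O(L^{-2})$.

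**Part 2.** A BBP strategy can raise the load by revealing $\theta_1$, so we first bound the total rise. Put $\xi_t=1-\rho_{t-1}/\rho_t$ if $\rho_t>\rho_{t-1}$, and $\xi_t=0$ otherwise. We claim that
$$\mathbb E\sum_t\xi_t\le1+d.\tag{10}$$
Doubly mixed nodes contribute at most $d$ on each path.

Let $v$ be any other designed node, and suppose that its child $v'$ has a larger load than $v$. The sibling $v''$ must have $x_{v''}>0$. As $v$ is not doubly mixed, $y_{v''}=0$. The value of $\xi$ at $v'$ is then $x_{v''}/x_v$, which is the conditional probability that the load falls from a positive value to zero at $v$. Such a fall happens at most once on a path. This proves (10).

Now consider a live round of $j$ steps, and index its steps by their rungs. Let $\Xi$ be the sum of the $\xi$'s in this round. We show that
$$\sum_{i=1}^j\big(u(\rho_i/\tau_i)-1\big)\le B(j)+\kappa m\,\Xi.\tag{11}$$
This is clear if the load never fits within the capacity. Otherwise, let $k$ be the first rung with $\rho_k\le\tau_k$. The earlier rungs contribute $-(k-1)$.

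For $i\ge k$ we have $\rho_k\ge\rho_i\prod_{k<i'\le i}(1-\xi_{i'})\ge(1-\Xi)\rho_i$. If $\rho_i\le\tau_i$, it follows that $\rho_i\le\tau_k+\Xi\tau_i$, so rung $i$ contributes at most $\kappa(h_k/h_i+\Xi)$. If $\rho_i>\tau_i$, it contributes $-1$, which obeys the same bound. Summing proves (11).

Non-live rounds have $u=1$ at every step. The live rounds form an initial segment, and their values $B(j_b)$ sum to at most $(\lambda+L^{-2})T+\kappa m$. By (10) and (11), the expected payoff is at most
$$1+\lambda+L^{-2}+\kappa m(2+d)/T.$$
Define $z$ by $\kappa z=\lambda+L^{-2}+2\kappa m/T$. ∎

### 4.4 Worst-case trials and classical Bayesian persuasion

It remains to combine the audit trial with the two-phase example. The audit trial takes the place of $E_B$. We scale down its value so that a BBP sender gains no more from it than from branch A.

*Proof of the lower bound in Theorem 2.* For large $N$, let $T=\lfloor N/3\rfloor$ and $L=\frac16\ln(T/8)$. Then $T\ge m^3$, and the number $z$ of Lemma 5 is at most $1$. Put $s=s(z)$ and $\omega=1+\kappa s$, so that $\omega^2=1+\kappa z$.

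Take $\varepsilon$ small enough for Lemma 5, with $\varepsilon h_1\le L^{-2}$. Let $\tau_{\min}$ be the smallest capacity in the audit trial. Set $\tau_*=s\tau_{\min}/2$ and $Q=\lceil4/s(c)\rceil$.

The root is designed and has the following two branches.

- Branch A is a leaf of capacity $1/s$.
- Branch B leads through determined nodes to the audit trial with probability $1/\omega$. The remaining probability is shared equally by $Q$ leaves of capacities $\tau_*,\ \tau_*/2,\ \dots,\ \tau_*/2^{Q-1}$.

The depth is $2T+O(1)$. By Lemma 1, this tree is realized within $N$ phases for any prior $p<1/(1+\kappa)$, up to a common factor in all utilities. So it suffices to compare values of (2).

**BBP strategies.** We first show that the expected payoff in branch B is at most $\omega$, whatever its load $\rho$.

If $\rho>\tau_*$, all $Q$ leaves reject. Lemma 5 with $d=0$ then bounds the expected payoff by $(1+\kappa z)/\omega=\omega$.

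Suppose $\rho\le\tau_*$. Summing a geometric series, the $Q$ leaves add at most $2\kappa/Q\le\kappa s/2$ to the expectation of $u-1$. The audit trial adds at most $\kappa\rho/\tau_{\min}\le\kappa s/2$, because $u(\zeta)\le1+\kappa\zeta$ and the load is a supermartingale. Again the expected payoff is at most $\omega$.

As in Section 3.1, either branch contributes at most $x+\kappa s$ when it receives $(x,y)$, and exactly $x$ when $x=0$ or $y=0$. So (2) is at most $\omega$ under every BBP strategy.

**An unrestricted strategy.** Send $(x,y)=(1-s,(1-s)\varepsilon h_1)$ to B and the rest to A. In the audit trial, use part 1 of Lemma 5. Then (2) is at least
$$s(1+\kappa)+\frac{(1-s)(1+\kappa)}{\omega}-O(L^{-2})=\frac{(1+\kappa)(1+\kappa s^2)}\omega-O(L^{-2}).$$
Dividing by $\omega$ gives
$$\frac{\mathrm{OPT}}{\mathrm{BBP}}\ge\Gamma(z)-O(L^{-2})=\Gamma(c)-O(1/\log^2N).$$
Together with Lemma 3 and $\mathrm{BN}\le\mathrm{BBP}$, this proves Theorem 2. ∎

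These examples measure multiplicative loss. The approval probabilities in them are small, and we do not determine the largest additive loss.

Finally, we compare with unconstrained persuasion, whose value is $(1+\kappa)p$ for $p\le1/(1+\kappa)$ [6]. The audit trial costs the optimal sender almost none of this value, but a few non-classical experiments are not enough to recover it.

**Corollary 1.** *For all $\kappa,\eta>0$ there is $\delta>0$ with the following property. For all large $N$, some $N$-phase trial and prior $p$ satisfy $\mathrm{OPT}\ge(1+\kappa-\eta)p$, while every strategy with at most $\delta N$ doubly mixed nodes on each path has utility at most $(1+\kappa c+\eta)p$.*

*Proof.* Fix $L$ so large that the error in part 1 of Lemma 5 and the quantity $\kappa(z-c)$ are both at most $\eta/2$ for every $T\ge m^3$. This fixes $m$. Take the audit trial with $T=\lfloor N/3\rfloor$ and a sufficiently small $\varepsilon\le1/h_1$, and realize it by part 1 of Lemma 1. With $\delta=\eta/(8\kappa m)$, we have $\kappa m\delta N/T\le\eta/2$ for large $N$. Lemma 5 now gives both claims. ∎

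In the model of [9], the two persuasion ratios in Corollary 1 approach $2$ and $1+e^{-2}\approx1.135$ as $\eta\to0$.
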